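\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\g}{\mathfrak{g}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\tr}{tr}

\title{\bfseries A Multilevel Min-Max Gradient Search Method for Constrained Simulation Optimization, With and Without Common Random Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

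\begin{document}
\maketitle

\begin{abstract}
In constrained simulation optimization (CSO), the objective and the constraints are expectations that are observed by running a simulator. Jin, Gao and Lam recently showed that a single-loop min-max method reaches a squared stationarity residual of $\epsilon$ with $\tilde O(d\epsilon^{-7/2})$ runs, provided that common random numbers (CRNs) are available and every sample path is smooth. We remove both requirements and determine the optimal number of runs. We split the output into a part with smooth paths and a rough part of size $\sigma$, whose mean-square regularity under CRNs has order $\theta\in[0,2]$. A single-loop method, multilevel min-max gradient search (MMGS), needs
\[
O\big(d\,\epsilon^{-3/2}+d^2\sigma^2\epsilon^{-\max\{3-\theta,\;3/2\}}\big)
\]
runs, with an extra factor $\log^2(1/\epsilon)$ in the second term only at $\theta=3/2$. Apart from this factor, we prove a matching lower bound for all randomized algorithms. It allows unlimited reuse of random number streams and holds once the dimension exceeds an arbitrarily small fixed power of $1/\epsilon$. The complexity in the setting of Jin, Gao and Lam is therefore $\Theta(d\epsilon^{-3/2})$, and their exponent of $\epsilon$ is improved even without CRNs. Serial queues with exponential times, whose sample paths are not smooth, have order $3/2$ and need only $\tilde O(\epsilon^{-3/2})$ runs.
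\end{abstract}

\section{Introduction}\label{sec:intro}

Many stochastic systems are designed by simulation, with one performance measure to be minimized and several others to be kept within limits. This leads to the constrained simulation optimization (CSO) problem
\begin{equation}\label{eq:cso}
\begin{aligned}
\min_{x\in\X}\;& h_0(x)=\E[h_0(x;\xi)],\\
\text{s.t.}\;& h_j(x)=\E[h_j(x;\xi)]\le 0,\quad j\in\I,
\end{aligned}
\end{equation}
where $\X\subset\R^{d_x}$ is convex and the functions may be nonconvex. A \emph{run} of the simulator at $x$ with random number stream $\xi$ returns the values $h_j(x;\xi)$, $j\in\{0\}\cup\I$, and no derivatives. We write $d_y=|\I|$ and $d=d_x+d_y$. Throughout, $\epsilon$ bounds a \emph{squared} residual, and results from the literature are converted to this convention.

\citet{jin} introduced min-max gradient search (MGS) for \eqref{eq:cso}. Their main theorem gives the rate $\tilde O(T^{-1/3})$ after $T$ iterations, and $\tilde O(d\epsilon^{-7/2})$ runs to reach an $\epsilon$-stationary point of the Lagrangian. It requires common random numbers (CRNs), and it requires every sample path $h_j(\cdot;\xi)$ to have a Lipschitz gradient. Discrete-event simulators often fail this requirement even when their means are smooth. Waiting times have kinks, stockout indicators have jumps, and some simulators cannot synchronize their streams at all. We ask how many runs are necessary and sufficient in each of these situations.

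\textbf{Our Contributions.} We allow the output to contain a rough component of size $\sigma$, and we measure its regularity under CRNs by an order $\theta\in[0,2]$. The setting of \citet{jin} is the case $\sigma=0$.

First, we design \emph{multilevel min-max gradient search} (MMGS), a single-loop method that converges at the rate $O(T^{-2/3})$ for every $\theta$ (Theorem~\ref{thm:upper}). Table~\ref{tab} lists its simulation cost. No constraint qualification is needed for this stationarity guarantee.

Second, we show that the cost is optimal in $d_x$, $\sigma$ and $\epsilon$ jointly, up to a factor $\log^2(1/\epsilon)$ at the single order $\theta=3/2$ (Theorem~\ref{thm:lower}). The lower bound holds without functional constraints, so simulated constraints do not raise the order of the complexity. It needs only $d_x\ge\epsilon^{-\alpha}$ for an arbitrary fixed $\alpha>0$. Hence no algorithm can lower the exponent of $1/\epsilon$ by paying a higher power of the dimension.

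Third, we prove that a serial queue with exponential times has order $3/2$ (Proposition~\ref{prop:queue}). \citet{jin} test MGS on a serial queue, but their theorem does not cover that system.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\hline
Class & Typical output & MGS & This paper\\ \hline
$\theta=0$ & bounded variance, no CRNs & not covered & $\Theta(d^2\epsilon^{-3})$\\
$\theta=1/2$ & paths with jumps & not covered & $\Theta(d^2\epsilon^{-5/2})$\\
$\theta=1$ & mean-square Lipschitz paths & not covered & $\Theta(d^2\epsilon^{-2})$\\
$\theta=3/2$ & paths with kinks & not covered & $\tilde\Theta(d^2\epsilon^{-3/2})$\\
$\sigma=0$ & uniformly smooth paths & $\tilde O(d\epsilon^{-7/2})$ & $\Theta(d\epsilon^{-3/2})$\\ \hline
\end{tabular}
\caption{Worst-case number of runs over each class, for $d_y\le d_x$. The first four rows fix $\sigma>0$. The upper bounds hold in every dimension, and the lower bounds hold for $d_x\ge\epsilon^{-\alpha}$.}\label{tab}
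\end{table}

\textbf{Related Work.} For \eqref{eq:cso} with function values only, the closest results are those of \citet{jin} and the nested-loop bound $O(d\epsilon^{-3})$ of \citet{nguyen}.

A second line of work assumes access to stochastic gradients. For nonconvex-concave min-max problems, the single-loop methods of \citet{spde} need $O(\epsilon^{-5/2})$ gradients under bounded variance and $O(\epsilon^{-9/4})$ under mean-square smoothness, for the residual that we use. The prox-linear method of \citet{zhangxiao} needs $O(\epsilon^{-3/2})$ Jacobians and $O(\epsilon^{-5/2})$ function values, for a different criterion. \citet{cui} reach $O(\epsilon^{-3/2})$ for equality constraints, assuming mean-square smoothness, Lipschitz Hessians and a uniformly nondegenerate constraint Jacobian. The recent review in \citet{curtis} lists this as the best bound known for that setting. We reach the same exponent from function values, without the last two assumptions and with a weaker form of the first.

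A third line studies how the regularity of sample paths affects CRNs. For derivative estimation, see \citet{glasserman} and \citet{lecuyer}. For unconstrained nonconvex problems, \citet{ha} prove almost-sure complexity bounds for trust-region methods that improve with this regularity. Our question is the same in spirit, but it concerns simulated constraints, finite-time guarantees and lower bounds.

Lower bounds for stationarity with gradient oracles were proved by \citet{carmon} and \citet{arjevani}, and we borrow their idea of a chain of hidden directions. Exact oracles in fixed dimension are treated in \citet{fixeddim}. \citet{xia} and \citet{balls} give lower bounds in dimension and accuracy jointly for function-value oracles with reusable samples. The factor $d^2$ for independent noise appears in the convex case in \citet{shamir}. We know of no published lower bound that covers the range of orders considered here.

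Section~\ref{sec:method} describes the model and the algorithm, and Section~\ref{sec:analysis} contains the two main theorems. Section~\ref{sec:queue} treats the queue, and Section~\ref{sec:conclusion} closes with open questions.

\section{Methodology}\label{sec:method}

We begin with the min-max formulation and the assumptions. We then bound the error of a finite-difference Jacobian estimator and build MMGS from it.

\paragraph{Notation} The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. For a closed convex set $\mathcal Z$, the projection is $\mathcal P_{\mathcal Z}$ and the normal cone is $\mathcal N_{\mathcal Z}$. For a real random variable $U$, put $\rms(U)=(\E U^2)^{1/2}$. Unless stated otherwise, $C$ is an absolute constant that may change between occurrences.

\subsection{Problem Formulation and Assumptions}

Let $H(x;\xi)\in\R^{1+d_y}$ be the output of a run, $H(x)$ its mean, and $J(x)$ the Jacobian of the mean. The subscript $\I$ selects the constraint rows. Following \citet{jin}, we fix $\bar y>0$ and study
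\begin{equation}\label{eq:minmax}
\min_{x\in\X}\max_{y\in\Y}\;h(x,y)=\langle(1,y),H(x)\rangle,\qquad \Y=\{y\in\R^{d_y}:0\le y\le\bar y\}.
\end{equation}
Put $D=(1+\|\bar y\|^2)^{1/2}$ and $\Phi(x)=\max_{y\in\Y}h(x,y)$. Let $\Delta\ge\Phi(x_0)-\min_\X\Phi$, where $x_0$ is the initial point.

\begin{assumption}\label{as:set}
The set $\X$ is compact and convex. For some $r_0\in(0,1]$, the simulator can be run on $\X^+=\{x:\dist(x,\X)\le r_0\}$.
\end{assumption}

\begin{assumption}\label{as:split}
On $\X^+$ we have $H(x;\xi)=A(x;\xi)+N(x;\xi)$ with $\E N(x;\xi)=0$. Every path $A(\cdot;\xi)$ is differentiable, and its Jacobian is $L$-Lipschitz and has norm at most $L$.
\end{assumption}

The algorithm never observes the two parts separately. Assumption~\ref{as:split} implies that $J$ is $L$-Lipschitz and bounded by $L$. Conversely, whenever $J$ has these properties we may take $A(x;\xi)=H(x)$. For a unit vector $z$ and $r>0$, write
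\[
\partial_{r,z}N(x;\xi)=\frac{N(x+rz;\xi)-N(x-rz;\xi)}{2r},
\]
and use the same notation for other functions.

\begin{assumption}[Order $\theta$]\label{as:order}
There are $\theta\in[0,2]$ and $\sigma\ge0$ such that the following holds for all $x,x'\in\X$, $r\in(0,r_0]$ and unit $z$. If $\theta\le1$, then
\[
\E\|\partial_{r,z}N(x;\xi)\|^2\le\sigma^2r^{2\theta-2}.
\]
If $\theta>1$, then
\[
\E\|\partial_{r,z}N(x;\xi)\|^2\le\sigma^2,\qquad
\E\|\partial_{r,z}N(x;\xi)-\partial_{r,z}N(x';\xi)\|^2\le\sigma^2\|x-x'\|^{2\theta-2}.
\]
\end{assumption}

\begin{assumption}\label{as:value}
$\E\|H_\I(x;\xi)-H_\I(x)\|^2\le\sigma_0^2$ for all $x\in\X$.
\end{assumption}

Suppose that the mean is smooth. Then any output with variance at most $\sigma^2$ has order $0$. An indicator whose values at $x$ and $x'$ differ with probability $O(\|x-x'\|)$ has order $1/2$. Mean-square Lipschitz paths have order $1$.

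The assumptions of \citet{jin} imply ours with $N=0$ and $\sigma=0$. They require $\nabla_xh(x,y;\xi)$ to be bounded by $\Lambda$ and $L_h$-Lipschitz. Using this at $y=0$ and at $\pm y$ for unit $y$ gives Assumption~\ref{as:split} with $L=\sqrt2\max\{\Lambda,L_h\}$. Their variance bound for $\nabla_yh(x,y;\xi)=H_\I(x;\xi)$ is Assumption~\ref{as:value}.

\subsection{Finite-Difference Jacobian Estimator}

A batch $\mathcal S=\{(\xi^i,z^i)\}_{i=1}^q$ consists of independent streams and independent directions that are uniform on the unit sphere. For a radius $r\le r_0$, define
\begin{equation}\label{eq:est}
\hat J(x;\mathcal S)=\frac{d_x}{q}\sum_{i=1}^q\partial_{r,z^i}H(x;\xi^i)\,(z^i)^\top .
\end{equation}
By the divergence theorem, as in \citet{flaxman}, its mean is $J_r(x)=\E J(x+rv)$ with $v$ uniform in the unit ball. Hence $\|J_r(x)-J(x)\|\le Lr$. We write
\[
\hat J(x;\mathcal S)-J_r(x)=Z^A(x)+Z^N(x),
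\]
where $Z^N(x)$ is \eqref{eq:est} with $N$ in place of $H$. Both errors have mean zero. We bound $Z^A$ in the spectral norm, which gives the factor $d_x+d_y$ instead of $d_xd_y$.

\begin{lemma}\label{lem:smooth}
Under Assumptions~\ref{as:set} and \ref{as:split}, if $q\ge d$ and the same batch is used at $x,x'\in\X$, then
\[
\E\|Z^A(x)\|^2\le \frac{CL^2d}{q},\qquad \E\|Z^A(x)-Z^A(x')\|^2\le \frac{CL^2d}{q}\|x-x'\|^2 .
\]
\end{lemma}

\begin{proof}
Let $F(v)$ be either $A(x+v;\xi)$ or $A(x+v;\xi)-A(x'+v;\xi)$. On the ball of radius $r$ it is $\kappa$-Lipschitz, with $\kappa=L$ or $\kappa=L\|x-x'\|$ respectively. Let $Z$ be the corresponding error. For unit vectors $a$ and $b$, the number $a^\top Zb$ is the centered average of $q$ independent copies of
\[
\sqrt{d_x}\,\frac{\langle a,F(rz)-F(-rz)\rangle}{2r}\;\cdot\;\sqrt{d_x}\,\langle z,b\rangle .
\]
Given $\xi$, the two factors are odd in $z$ and have Lipschitz constants $\kappa\sqrt{d_x}$ and $\sqrt{d_x}$. A centered $1$-Lipschitz function on the unit sphere has sub-Gaussian norm at most $C/\sqrt{d_x}$. The product therefore has sub-exponential norm at most $C\kappa$, and Bernstein's inequality gives
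\[
\Pr\Big(|a^\top Zb|>C\kappa\big(\sqrt{u/q}+u/q\big)\Big)\le2e^{-u},\qquad u>0;
\]
see \citet[Theorem 5.1.4, Lemma 2.7.7, Corollary 2.8.3]{vershynin}. The norm $\|Z\|$ is at most twice the maximum of $|a^\top Zb|$ over $1/4$-nets of the two spheres. These nets can be chosen with at most $9^{d+1}$ pairs. Take $u=(d+1)\ln9+t$, apply a union bound, and integrate over $t\ge0$. This yields $\E\|Z\|^2\le C\kappa^2(d/q+d^2/q^2)\le 2C\kappa^2d/q$.
\end{proof}

\subsection{Variance Reduction under CRNs of Order $\theta$}

Define $\omega(\rho)=r^{\theta-1}$ if $\theta\le1$, and $\omega(\rho)=\rho^{\theta-1}$ if $\theta>1$.

\begin{proposition}\label{prop:rough}
Under Assumptions~\ref{as:set}--\ref{as:order}, if $x,x'\in\X$ and $\|x-x'\|\le\rho$, then
\[
\E\|Z^N(x)\|_F^2\le\frac{d_x^2\sigma^2\omega(1)^2}{q},\qquad
\E\|Z^N(x)-Z^N(x')\|_F^2\le\frac{4d_x^2\sigma^2\omega(\rho)^2}{q}.
\]
\end{proposition}

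\begin{proof}
The $q$ summands are independent and centered, and $\|vz^\top\|_F=\|v\|$ for unit $z$. Apply Assumption~\ref{as:order} to each summand. For the second bound with $\theta\le1$, first use $\|v-v'\|^2\le2\|v\|^2+2\|v'\|^2$.
\end{proof}

If streams cannot be reused, every run receives its own stream. Take $A=H$ and suppose that the output has variance at most $\sigma^2$ on $\X^+$. Both bounds then hold with $\theta=0$, by the triangle inequality. Our upper bound for $\theta=0$ therefore needs no CRNs.

\subsection{Multilevel Min-Max Gradient Search Algorithm}

\begin{algorithm}[ht]
\caption{Multilevel min-max gradient search (MMGS)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in\X$, an integer $K\ge1$, parameters $\mu,\gamma$, and batch sizes $q,q_0,\dots,q_K$.
\State Set $r=2^{-K}$ and $T=8^K$.
\For{$t=0,\dots,T-1$}
\State For each $\ell=K,K-1,\dots,0$ such that $2^{K+\ell}$ divides $t$, set $x^{(\ell)}=x_t$, draw a fresh batch $\mathcal S$ of size $q_\ell$, and set
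\[
M_\ell=\begin{cases}\hat J(x^{(K)};\mathcal S),&\ell=K,\\ \hat J(x^{(\ell)};\mathcal S)-\hat J(x^{(\ell+1)};\mathcal S),&\ell<K.\end{cases}
\]
\State Set $\hat G_t=\sum_{\ell=0}^KM_\ell$ and $G_t=\hat G_t/\max\{1,\|\hat G_t\|/L\}$.
\State If $4^K$ divides $t$, let $w_t$ be the average of $q$ fresh outputs $H_\I(x_t;\xi)$. Otherwise set $w_t=w_{t-1}^+$.
\State Set $y_t=\mathcal P_\Y[w_t/\mu]$ and $\tilde x_t=\mathcal P_\X[x_t-\gamma G_t^\top(1,y_t)]$.
\State Set $x_{t+1}=x_t+\eta_t(\tilde x_t-x_t)$, where $\eta_t=1/\max\{1,\|\tilde x_t-x_t\|/r^2\}$.
\State Set $w_t^+=w_t+G_{t,\I}(x_{t+1}-x_t)$.
\EndFor
\State \textbf{Output:} $(\tilde x_\tau,y_\tau)$, with $\tau$ uniform among the $T/2$ indices having the smallest $\|\tilde x_t-x_t\|$.
\end{algorithmic}
\end{algorithm}

Like MGS, Algorithm~\ref{alg} works with $h(x,y)-\frac\mu2\|y\|^2$. Its dual update is a projected ascent step of size $1/\mu$, which amounts to the smoothing of \citet{nesterov}. Two further ideas determine its cost.

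The first idea is to estimate the whole Jacobian on dyadic time scales. Level $\ell$ corrects for a displacement of at most $\rho_\ell=2^\ell r$. The estimate does not involve $y_t$, so rapid changes of the multiplier require no new runs. The nested reference points come from \citet{snvrg}, the cap on the step length from \citet{spider}, and the allocation of runs across levels from multilevel Monte Carlo \citep{giles}.

The second idea is to measure the constraints rarely. A fresh estimate with error of order $r$ can raise the potential function by order $r$, whereas one iteration gains only order $r^3$. MMGS therefore measures the constraints once in every $r^{-2}$ iterations, and in between it moves $w_t$ with the same matrix that defines the primal step. The step is then an exact descent step for the tracked model. Linearized tracking of inner function values is used by \citet{rusz} for composition problems.

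\section{Convergence Analysis}\label{sec:analysis}

We prove the guarantee for MMGS, state the matching lower bound, and discuss the consequences.

\subsection{Non-asymptotic Convergence of MMGS}

For step sizes $\gamma_0,\lambda_0>0$, \citet{jin} measure stationarity by $\g=(\g_x,\g_y)$, where
\[
\g_x=\frac{x-\mathcal P_\X[x-\gamma_0\nabla_xh(x,y)]}{\gamma_0},\qquad
\g_y=\frac{y-\mathcal P_\Y[y+\lambda_0\nabla_yh(x,y)]}{\lambda_0}.
\]
We bound the larger residual $\mathcal R$ defined by
\[
\mathcal R(x,y)^2=\dist\big(0,\nabla_xh(x,y)+\mathcal N_\X(x)\big)^2+\dist\big(0,-\nabla_yh(x,y)+\mathcal N_\Y(y)\big)^2 .
\]
If $v\in\mathcal N_\X(x)$, then $x=\mathcal P_\X[x+\gamma_0v]$, so $\|\g_x\|\le\|\nabla_xh+v\|$ by nonexpansiveness. The same argument applies to $\g_y$. Thus $\|\g\|\le\mathcal R$ for all step sizes.

\begin{definition}
A random pair $(x,y)\in\X\times\Y$ is \emph{$\epsilon$-stationary in expectation} if $\E\|\g(x,y)\|^2\le\epsilon$.
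\end{definition}

\begin{theorem}[Convergence Rate of MMGS]\label{thm:upper}
Let Assumptions~\ref{as:set}--\ref{as:value} hold, and let $K\ge1$ satisfy $r=2^{-K}\le r_0$. Put $\rho_\ell=2^\ell r$ and $\Gamma=\sum_{\ell=0}^K\omega(\rho_\ell)\rho_\ell^{-1/2}$. Run Algorithm~\ref{alg} with $\mu=Lr$, $\gamma=r/L$, and
\[
q=1+\Big\lfloor\frac{\sigma_0^2}{L^2r^2}\Big\rfloor,\qquad
q_\ell=\Big\lceil\frac1{r^2}\Big(d\rho_\ell^{4/3}+\frac{d_x^2\sigma^2}{L^2}\,\Gamma\,\omega(\rho_\ell)\rho_\ell^{1/2}\Big)\Big\rceil .
\]
Then
\[
\E\|\g(\tilde x_\tau,y_\tau)\|^2\le\E\,\mathcal R(\tilde x_\tau,y_\tau)^2\le C(\Delta+LD^2)^2\,T^{-2/3},
\]
and the number of runs is at most
\[
T\Big(1+\frac{\sigma_0^2}{L^2}+40d+\frac{8d_x^2\sigma^2\Gamma^2}{L^2}\Big).
\]
\end{theorem}

\begin{proof}
Define
\[
p_t=\frac{\|\tilde x_t-x_t\|}{\gamma},\quad \delta_t=\|G_t-J(x_t)\|,\quad e_t=\|w_t-H_\I(x_t)\|,\quad e_t^+=\|w_t^+-H_\I(x_{t+1})\|.
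\]
The argument has three steps. Its lemmas are proved in Appendix~\ref{app:upper}.

\paragraph{Step 1: Bound the residual and the estimation errors.}

\begin{lemma}\label{lem:res}
For every $t$, $\mathcal R(\tilde x_t,y_t)\le p_t+D\delta_t+e_t+3LD^2r$.
\end{lemma}

\begin{lemma}\label{lem:err}
For every $t$, each of $\rms(\delta_t)$, $\rms(e_t)$ and $\rms(e_t^+)$ is at most $CLr$.
\end{lemma}

\paragraph{Step 2: Bound the drift of a potential built on the tracked values.} Let
\[
\psi(w)=\max_{y\in\Y}\Big\{\langle y,w\rangle-\frac\mu2\|y\|^2\Big\}.
\]
Its gradient $\mathcal P_\Y[w/\mu]$ is $1/\mu$-Lipschitz and has norm at most $D$. Our potential is $h_0(x_t)+\psi(w_t)$. It uses $w_t$ instead of the true constraint values, so no estimation error is multiplied by $1/\mu$.

\begin{lemma}\label{lem:drift}
For every $t$ and every realization,
\[
h_0(x_{t+1})+\psi(w_t^+)\le h_0(x_t)+\psi(w_t)-\frac{r^2}{2}p_t+r^2(\delta_t+Lr).
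\]
\end{lemma}

\paragraph{Step 3: Telescope and select the output.} Split the iterations into $1/r$ epochs of length $4^K=r^{-2}$. Inside an epoch $[s,s')$ we have $w_{t+1}=w_t^+$, so Lemma~\ref{lem:drift} telescopes. With $\Phi_\mu=h_0+\psi\circ H_\I$, the $D$-Lipschitz continuity of $\psi$ gives
\[
\frac{r^2}2\sum_{t=s}^{s'-1}p_t\le\Phi_\mu(x_s)-\Phi_\mu(x_{s'})+D(e_s+e^+_{s'-1})+r^2\sum_{t=s}^{s'-1}\delta_t+Lr .
\]
Sum over the epochs and multiply by $2r$. Since $T=r^{-3}$ and $\Phi-\mu D^2/2\le\Phi_\mu\le\Phi$, the average $\bar p=T^{-1}\sum_tp_t$ satisfies
\[
\bar p\le2r\Delta+LD^2r^2+2rD\sum_{\text{epochs}}(e_s+e_{s'-1}^+)+\frac2T\sum_t\delta_t+2Lr .
\]
Minkowski's inequality and Lemma~\ref{lem:err} now give $\rms(\bar p)\le C(\Delta+LD^2)r$.

At least $T/2$ indices have $p_t\ge p_\tau$, so $p_\tau\le2\bar p$. Given the trajectory, each index is selected with probability at most $2/T$. Hence
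\[
\E(D\delta_\tau+e_\tau)^2\le\frac2T\sum_t\E(D\delta_t+e_t)^2\le C(LDr)^2 .
\]
Lemma~\ref{lem:res} and $r=T^{-1/3}$ give the stated rate.

It remains to count the runs. Level $\ell$ is refreshed $Tr^2/\rho_\ell$ times, each time with at most $4q_\ell$ runs. The argument of the ceiling in $q_\ell$ is at least $d$, so rounding at most doubles it. Since $\sum_\ell\rho_\ell^{1/3}<5$, all levels together use at most $8T(5d+d_x^2\sigma^2\Gamma^2/L^2)$ runs. The constraint measurements use $Tr^2q\le T(1+\sigma_0^2/L^2)$ runs.
\end{proof}

If $\theta\le1$, then $\Gamma=r^{\theta-1}\sum_\ell\rho_\ell^{-1/2}\le4r^{\theta-3/2}$. If $\theta>1$, then $\Gamma=\sum_\ell\rho_\ell^{\theta-3/2}$. This geometric sum is $O(r^{\theta-3/2})$ for $\theta<3/2$, equals $K+1$ for $\theta=3/2$, and is $O(1)$ for $\theta>3/2$. Taking $r$ of order $\sqrt\epsilon$ gives the following result.

\begin{corollary}\label{cor}
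Under the conditions of Theorem~\ref{thm:upper}, MMGS finds a pair that is $\epsilon$-stationary in expectation with
\[
O(d\epsilon^{-3/2})+d_x^2\sigma^2\cdot
\begin{cases}
O(\epsilon^{-(3-\theta)}),&0\le\theta<3/2,\\
O(\epsilon^{-3/2}\log^2(1/\epsilon)),&\theta=3/2,\\
O(\epsilon^{-3/2}),&3/2<\theta\le2
\end{cases}
\]
runs. The constants depend only on $\theta,L,D,\Delta,\sigma_0$ and $r_0$.
\end{corollary}

\subsection{Optimality of MMGS}

Consider any randomized algorithm with a fixed budget of runs. It chooses each query point adaptively in $\R^{d_x}$. For each run it either opens a new independent stream or reuses any earlier one. It observes only the outputs of its runs.

\begin{theorem}[Lower Bound]\label{thm:lower}
Fix $\alpha\in(0,1]$, $\theta\in[0,2]$ and $L,\Delta>0$. There are $c,\epsilon_0>0$, depending only on these numbers, with the following property. Let $\epsilon\le\epsilon_0$, $d_x\ge\epsilon^{-\alpha}$, $0\le\sigma\le d_x$ and $\gamma_0\le1/L$. Suppose that an algorithm returns a pair that is $\epsilon$-stationary in expectation on every instance satisfying Assumptions~\ref{as:set}--\ref{as:value} with initial gap at most $\Delta$. Then its budget is at least
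\[
c\big(d_x\epsilon^{-3/2}+d_x^2\sigma^2\epsilon^{-\max\{3-\theta,\,3/2\}}\big).
\]
The first term is necessary already under the assumptions of \citet{jin}. For $\theta=0$, the second term is also necessary when each run returns the objective's mean plus independent Gaussian noise of variance $\sigma^2$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Its instances have $h_j\equiv0$ for $j\in\I$. At a length scale $\rho$ between $\sqrt\epsilon$ and $1$, they hide about $1/(\rho\sqrt\epsilon)$ directions that must be found in sequence. Each direction costs about $d_x^2\sigma^2\rho^{2\theta-2}/\epsilon$ runs, so the total is about $d_x^2\sigma^2\epsilon^{-3/2}\rho^{2\theta-3}$. The finest scale is hardest for $\theta<3/2$, and the coarsest is hardest for $\theta>3/2$. At the coarsest scale the diameter of $\X$ grows as $\epsilon$ decreases. Theorem~\ref{thm:upper} does not depend on this diameter.

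\subsection{Interpretation and Implications}

\textbf{Comparison with prior work.} For $\sigma=0$, MMGS improves the rate of MGS from $\tilde O(T^{-1/3})$ to $O(T^{-2/3})$ and uses $O(d)$ runs per iteration on average. The total cost falls by a factor $\epsilon^{-2}$ relative to \citet{jin}. Its exponent $3/2$ is also below the exponent $9/4$ that \citet{spde} obtain with gradients. Their method takes $O(\epsilon^{-5/4})$ iterations and ours takes $O(\epsilon^{-3/2})$, but only $T/2^K=O(\epsilon^{-1})$ of ours call the simulator. Both earlier analyses extend to general concave dependence on $y$. Ours uses the linearity of the Lagrangian and the fact that a run reports every performance measure.

\textbf{Effect of CRN.} The quality of the coupling determines the exponent of the optimal complexity. This exponent falls linearly from $3$ to $3/2$ as $\theta$ goes from $0$ to $3/2$, and it is constant afterwards. Smooth sample paths are therefore more than is needed to obtain the best exponent.

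\textbf{Implication for problem \eqref{eq:cso}.} As in \citet{jin}, stationarity yields an approximate Karush--Kuhn--Tucker (KKT) point when the multiplier is below its upper bound. With the residual $\mathcal R$, the constant does not depend on the distance from $y$ to $\bar y$.

\begin{lemma}[Bound for KKT Gap]
If $(x,y)\in\X\times\Y$ and $y<\bar y$ componentwise, then
\[
\|\g_x(x,y)\|+\max_{j\in\I}[h_j(x)]_++\max_{j\in\I}y(j)|h_j(x)|\le(2+\|\bar y\|_\infty)\,\mathcal R(x,y).
\]
\end{lemma}

\begin{proof}
The $j$th coordinate of the dual residual is $|h_j(x)|$ if $y(j)>0$, and $[h_j(x)]_+$ if $y(j)=0$. Hence $[h_j(x)]_+\le\mathcal R$ and $y(j)|h_j(x)|\le\bar y(j)\mathcal R$. Finally, $\|\g_x\|\le\mathcal R$.
\end{proof}

\section{Serial Queuing System}\label{sec:queue}

We verify the assumptions analytically for a queuing example; we report no numerical experiments. A fixed number of customers pass through $d_x$ single-server stations in series. The system starts empty, buffers are unlimited, and service is in order of arrival. Let the $\xi_{i,j}$ be independent standard exponential variables. Customer $i$ has interarrival time $\xi_{i,0}/x(0)$, where the arrival rate $x(0)$ is fixed, and service time $\xi_{i,j}/x(j)$ at station $j$. We minimize a linear cost of the service rates subject to a bound on the expected average waiting time.

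The sample paths have kinks. For example, the second customer waits $[\xi_{1,1}/x(1)-\xi_{2,0}/x(0)]_+$ at the first station.

\begin{proposition}\label{prop:queue}
If $\X$ is compact and convex and $\X^+\subset(0,\infty)^{d_x}$, this system satisfies Assumptions~\ref{as:set}--\ref{as:value} with $\theta=3/2$. MMGS therefore needs $O(\epsilon^{-3/2}\log^2(1/\epsilon))$ runs, with a constant depending on the system.
\end{proposition}

\begin{proof}
Constants in this proof depend on the system. The departure times obey
\[
\mathsf D_{i,j}=\max\{\mathsf D_{i-1,j},\mathsf D_{i,j-1}\}+\xi_{i,j}/x(j),
\]
where $\mathsf D_{i,0}$ is the arrival time and out-of-range terms are zero. Unrolling the recursion shows that the average waiting time is a fixed linear combination of functions
\[
m(x;\xi)=\max_\pi\langle a_\pi(x),\xi\rangle .
\]
Here $\pi$ ranges over finitely many distinct sets of pairs $(i,j)$, and $a_\pi(x)$ has entries $1/x(j)$ on $\pi$ and zero elsewhere. On $\X^+$ the maps $a_\pi$ are smooth, and $\|a_\pi-a_{\pi'}\|$ is bounded away from zero for $\pi\ne\pi'$. Thus $m(\cdot;\xi)$ is $C\|\xi\|$-Lipschitz. At each fixed $x$, it almost surely has a unique maximizer and a gradient.

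If the maximizers at $x$ and $x'$ agree, the gradients differ by at most $C\|\xi\|\|x-x'\|$. Otherwise they differ by at most $C\|\xi\|$, and $|\langle b,\xi\rangle|\le C\|x-x'\|\|\xi\|$ for one of the finitely many unit vectors $b$ parallel to some $a_\pi(x)-a_{\pi'}(x)$. The density of $\xi$ is at most $e^{-\|\xi\|}$, so polar coordinates give
\[
\E\big[\|\xi\|^k\,\mathbf 1\{|\langle b,\xi\rangle|\le t\|\xi\|\}\big]\le Ct,\qquad k=1,2.
\]
Since $\X^+$ is bounded, $\E\|\nabla m(x;\xi)-\nabla m(x';\xi)\|^k\le C\|x-x'\|$ for $k=1,2$.

By dominated convergence and the case $k=1$, the mean has a bounded Lipschitz gradient. Assumption~\ref{as:split} thus holds with $A=H$. By Fubini's theorem, $\partial_{r,z}m(x;\xi)$ is almost surely the average of $\langle\nabla m(x+tz;\xi),z\rangle$ over $|t|\le r$. Jensen's inequality and the case $k=2$ then give Assumption~\ref{as:order} with $2\theta-2=1$. Assumption~\ref{as:value} follows from $|m|\le C\|\xi\|$.
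\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined the number of simulation runs needed to reach a stationary point of a CSO problem, over a range that extends from independent noise to smooth sample paths. One single-loop method attains it throughout, up to logarithms at one order. For smooth paths it lowers the bound of \citet{jin} from $\tilde O(d\epsilon^{-7/2})$ to the optimal $O(d\epsilon^{-3/2})$.

We have not determined the correct power of the logarithm at $\theta=3/2$. The batch sizes of MMGS also depend on $\theta$ and $\sigma$, and a version that learns them from the outputs would be useful in practice.

\newpage
\begin{center}{\LARGE\bfseries Appendices}\end{center}
\appendix

\section{Proofs of Lemmas for Theorem~\ref{thm:upper}}\label{app:upper}

Write $\hat y_t=(1,y_t)$. We have $\|\hat y_t\|\le D$, $\|G_t\|\le L$ and $\|x_{t+1}-x_t\|\le r^2$.

\subsection{Proof of Lemma~\ref{lem:res}}

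Nonexpansiveness gives $\|\tilde x_t-x_t\|\le\gamma LD=Dr$. The two projections give
\[
\frac{x_t-\tilde x_t}{\gamma}-G_t^\top\hat y_t\in\mathcal N_\X(\tilde x_t),\qquad w_t-\mu y_t\in\mathcal N_\Y(y_t).
\]
The primal residual is therefore at most $p_t+D\|J(\tilde x_t)-G_t\|\le p_t+D\delta_t+LD^2r$. The dual residual is at most $\|w_t-\mu y_t-H_\I(\tilde x_t)\|\le e_t+2LDr$. Add the two bounds and use $D\ge1$. \qed

\subsection{Proof of Lemma~\ref{lem:err}}

Fix $t$, and let $t_\ell$ be the largest multiple of $2^{K+\ell}$ not exceeding $t$. The current $M_\ell$ was computed at time $t_\ell$ from $x^{(\ell)}=x_{t_\ell}$ and, if $\ell<K$, from $x^{(\ell+1)}=x_{t_{\ell+1}}$. Since $t_\ell-t_{\ell+1}\le2^{K+\ell}$ and $t-t_0<2^K$,
\[
\|x^{(\ell)}-x^{(\ell+1)}\|\le\rho_\ell,\qquad\|x_t-x^{(0)}\|\le r .
\]
The conditional means of the $M_\ell$ telescope, so
\[
\hat G_t-J_r(x^{(0)})=\sum_{\ell=0}^K(Z_\ell^A+Z_\ell^N),
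\]
where $Z_\ell^A$ and $Z_\ell^N$ are the two errors of $M_\ell$. The batches were drawn in the order $K,\dots,0$. Each is independent of everything before it, including its reference points. We may thus apply Lemma~\ref{lem:smooth} and Proposition~\ref{prop:rough} conditionally, with $\rho_K=1$ at the top level.

Since $q_\ell\ge d\rho_\ell^{4/3}/r^2\ge d$, Minkowski's inequality gives
\[
\rms\Big(\Big\|\sum_\ell Z_\ell^A\Big\|\Big)\le\sum_\ell CL\rho_\ell\sqrt{d/q_\ell}\le CLr\sum_\ell\rho_\ell^{1/3}\le5CLr .
\]
The errors $Z_K^N,\dots,Z_0^N$ are martingale differences, so they are orthogonal in the Frobenius inner product. Hence
\[
\E\Big\|\sum_\ell Z_\ell^N\Big\|_F^2\le\sum_\ell\frac{4d_x^2\sigma^2\omega(\rho_\ell)^2}{q_\ell}\le\frac{4L^2r^2}{\Gamma}\sum_\ell\omega(\rho_\ell)\rho_\ell^{-1/2}=4L^2r^2 .
\]
Also $\|J_r(x^{(0)})-J(x_t)\|\le2Lr$. The rescaling at most doubles the error, because
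\[
\|G_t-\hat G_t\|=[\|\hat G_t\|-L]_+\le\|\hat G_t-J(x_t)\|.
\]
Together these bounds prove $\rms(\delta_t)\le CLr$.

At the start $s$ of an epoch, $\rms(e_s)\le\sigma_0/\sqrt q\le Lr$. Taylor's formula gives $e_t^+\le e_t+r^2\delta_t+Lr^4/2$, and $e_{t+1}=e_t^+$ inside an epoch. Sum over at most $r^{-2}$ steps and apply Minkowski's inequality to obtain the other two bounds. \qed

\subsection{Proof of Lemma~\ref{lem:drift}}

Let $v=x_{t+1}-x_t$, and let $G_{t,0}$ be the objective row of $G_t$. We have $\nabla\psi(w_t)=y_t$ and $L^2/\mu=1/\gamma$. By smoothness,
\[
h_0(x_{t+1})\le h_0(x_t)+G_{t,0}v+r^2\delta_t+\frac{Lr^4}{2},\qquad
\psi(w_t^+)\le\psi(w_t)+\langle y_t,G_{t,\I}v\rangle+\frac{\|v\|^2}{2\gamma}.
\]
The projection inequality gives $\langle G_t^\top\hat y_t,v\rangle\le-\eta_t\gamma p_t^2$. Moreover, $\|v\|^2/(2\gamma)=\eta_t^2\gamma p_t^2/2$. The sum of these two terms is at most
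\[
-\tfrac12\eta_t\gamma p_t^2=-\tfrac12\min\{\gamma p_t^2,r^2p_t\}\le-\tfrac12r^2(p_t-Lr).
\]
For the last inequality, note that the minimum equals $r^2p_t$ if $p_t\ge Lr$, and that the right side is positive otherwise. Adding the two smoothness bounds and using $r\le1$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Symbols introduced in this appendix are local to it. We first construct the hard functions. We then bound what noisy runs reveal about one hidden direction, rescale the functions, and show that the directions must be found in sequence.

\subsection{The Hard Functions}

Call a $C^1$ function $f$ \emph{$(M,\beta)$-regular} if $|f|\le M$, $\|\nabla f\|\le M\beta$, and $\nabla f$ is $M\beta^2$-Lipschitz on the whole space.

Fix a smooth $\varphi:\R\to[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[4,\infty)$. In any dimension, let $\varsigma(v)=\varphi(\|v\|^2)v$. Then $\varsigma$ is the identity near the unit ball, $\|\varsigma\|\le2$, and $\langle u,\varsigma(\cdot)\rangle$ is $(C\|u\|,1)$-regular. Define
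\[
\vartheta(t)=\min\{\max\{2\pi(t-\tfrac14),0\},\tfrac\pi2\},\qquad\chi(t)=\sin^2\vartheta(t).
\]
Thus $\chi=0$ on $(-\infty,\frac14]$ and $\chi=1$ on $[\frac12,\infty)$. The derivative $\chi'=4\pi\sqrt{\chi(1-\chi)}$ is Lipschitz and at most $2\pi$.

Let $S$ be a positive multiple of $4$, let $k,m\ge1$, and put $R_l=S^{l/2}$. We recursively define \emph{scores} $\kappa$, noise fields $\Xi$, and domains $\mathcal Z_l$.

At level $0$, the domain $\mathcal Z_0$ is the unit ball of $\R^k$. Given a \emph{key} $u\in\R^k$ with $\frac34\le\|u\|\le2$ and a noise vector $\xi\in\R^k$, set
\[
\kappa(p)=\langle u,\varsigma(p)\rangle,\qquad\Xi(p)=\langle\xi,\varsigma(p)\rangle .
\]

At level $l+1$, take $S$ pairs $(\kappa_i,\Xi_i)$ of level $l$, all in the same variable $x$. Take also \emph{passwords} $b_1,\dots,b_S\in\{\pm m^{-1/2}\}^m$. Add variables $v_1,\dots,v_S\in\R^m$, and let $\mathcal Z_{l+1}$ be the product of $\mathcal Z_l$ and the balls $\|v_j\|\le R_l$. Put
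\[
z_j=\langle b_j,\varsigma(v_j/R_l)\rangle,\quad\chi_j=\chi(z_j),\quad P_i=(1-\chi_i)\prod_{j<i}\chi_j,\quad g_i=\kappa_i+\chi(\kappa_i)(2+z_i),
\]
and define
\begin{equation}\label{eq:rec}
\kappa=\frac1{13S}\Big(13\sum_{j=1}^S\chi_j+\sum_{i=1}^SP_ig_i\Big),\qquad\Xi=\sum_{i=1}^SP_i\Xi_i .
\end{equation}
The weight $P_i$ is the probability that trial $i$ is the first failure among independent trials with success probabilities $\chi_j$. In particular, $P_i\ge0$ and $\sum_iP_i\le1$. Informally, raising $\kappa_i$ reveals $b_i$, and entering $b_i$ activates $\kappa_{i+1}$. A score of level $l$ is indexed by an $S$-ary tree of depth $l$. Each edge carries a password, and each leaf carries a key and a noise vector.

\begin{lemma}\label{lem:mix}
If $f_1,\dots,f_S$ are $(M,\beta)$-regular and $\beta\ge1/R_l$, then $\sum_iP_if_i$ is $(CM,\beta)$-regular. The constant does not depend on $S$.
\end{lemma}

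\begin{proof}
First let $Q=\sum_i\phi_iP_i$ with constants $|\phi_i|\le1$. In terms of the angles $\vartheta_j=\vartheta(z_j)$, we have $Q=\langle\Psi,W\Psi\rangle$. Here $\Psi=\bigotimes_j(\cos\vartheta_j,\sin\vartheta_j)$, and $W$ is diagonal with entries in $[-1,1]$. The vectors $\Psi$, $\partial_j\Psi$ and $\partial_i\partial_j\Psi$ for $i<j$ are orthonormal, and $\partial_j^2\Psi=-\Psi$. Along a unit direction, the first two derivatives of $\Psi$ therefore have norms $1$ and at most $\sqrt3$. As a function of the angles, $Q$ has gradient norm at most $2$ and Hessian norm at most $6$.

The derivative $\partial Q/\partial\vartheta_j$ contains the factor $\sin2\vartheta_j$, which vanishes where $\vartheta$ is clipped. Hence $\nabla_zQ=2\pi\nabla_\vartheta Q$ everywhere, and $Q$ is $(C,1)$-regular in $z$. The $z_j$ depend on disjoint blocks of variables, so the Jacobian of $z$ has norm at most $C/R_l$ and is $C/R_l^2$-Lipschitz. Thus $Q$ is $(C,\beta)$-regular for every $\phi$. By choosing signs for $\phi$, we also obtain $\sum_i|P_i(w)-P_i(w')|\le C\beta\|w-w'\|$ for any two points $w,w'$.

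The gradient of $\sum_iP_if_i$ is $\sum_if_i\nabla P_i+\sum_iP_i\nabla f_i$, so its norm is at most $CM\beta$. Let primes denote values at $w'$. The change of this gradient between $w$ and $w'$ is
\[
\sum_if_i(\nabla P_i-\nabla P_i')+\sum_i(f_i-f_i')\nabla P_i'+\sum_i(P_i-P_i')\nabla f_i+\sum_iP_i'(\nabla f_i-\nabla f_i').
\]
Each sum has norm at most $CM\beta^2\|w-w'\|$. For the first two, apply the bounds on $Q$ with frozen coefficients proportional to $f_i$ and to $f_i-f_i'$. For the last two, use the bound on $\sum_i|P_i-P_i'|$ and $\sum_iP_i'\le1$.
\end{proof}

For a function $f$ and a point $w\in\mathcal Z_l$, put $\res f(w)=\dist(\nabla f(w),\mathcal N_{\mathcal Z_l}(w))$. Its square is the sum of the squared residuals of the blocks. In each block, every feasible $w'$ satisfies
\begin{equation}\label{eq:dir}
\langle\nabla f(w),w'-w\rangle\le\res f(w)\,\|w'-w\| .
\end{equation}

\begin{lemma}\label{lem:score}
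There is an absolute constant $B$ such that the following holds with $\beta_l=B^{l+1}S^{-l/2}$ and $\lambda_l=B^{-l-1}S^{-l}$.
\begin{enumerate}
\item[(i)] Every score of level $l$ is $(4,\beta_l)$-regular. Its noise field is $(B^{l+1}M,1)$-regular, where $M$ is the largest norm of a noise vector at a leaf.
\item[(ii)] If $w\in\mathcal Z_l$ and $\kappa(w)\le\frac12$, then $\res\kappa(w)\ge\lambda_l$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $l$. The constants $C$ do not depend on $B$.

(i) Level $0$ is immediate for large $B$. In the inductive step, $g_i\in[-4,8]$, so $|\kappa|\le4$. The product and chain rules show that $g_i$ is $(C,\beta_l)$-regular. By Lemma~\ref{lem:mix}, so is $\sum_iP_ig_i$. The separable sum $\sum_j\chi_j$ has gradient norm at most $C\sqrt S/R_l$, and its gradient is $C/R_l^2$-Lipschitz. Hence $\|\nabla\kappa\|\le C\beta_l/\sqrt S$, and $\nabla\kappa$ is $C\beta_l^2/S$-Lipschitz. This is the claim for $\kappa$ if $B$ is large. The claim for $\Xi$ follows from Lemma~\ref{lem:mix} with $\beta=1$.

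(ii) At level $0$, use \eqref{eq:dir} with $w'=u/\|u\|$. It gives $\res\kappa\ge(\frac34-\frac12)/2=\frac18$.

For the inductive step, let $f=13S\kappa$. Suppose that $\kappa\le\frac12$ and $\res f<\lambda_l/8$ at a point of $\mathcal Z_{l+1}$. It suffices to derive a contradiction, since $\lambda_l/(104S)\ge\lambda_{l+1}$ for $B\ge104$.

With the $g_i$ held fixed, $\sum_iP_ig_i$ is affine in $\chi_j\in[0,1]$ and lies in $[-4,8]$. Its slope is thus at least $-12$, and
\[
\partial f/\partial z_j\ge\chi'(z_j)+P_j\chi(\kappa_j).
\]
Let $\res_j$ be the residual of $f$ in block $v_j$. If $z_j\le\frac12$, then \eqref{eq:dir} with $v_j'=R_lb_j$ gives
\begin{equation}\label{eq:block}
\res_j\ge\frac{\chi'(z_j)+P_j\chi(\kappa_j)}{4R_l}.
\end{equation}
Consequently $\res_j\ge\pi\sqrt{\chi_j(1-\chi_j)}/R_l$ for every $j$, the case $z_j>\frac12$ being trivial. It follows that
\[
\sum_j\min\{\chi_j,1-\chi_j\}\le\frac{2R_l^2(\res f)^2}{\pi^2}\le\eta:=\frac{R_l^2\lambda_l^2}{256}.
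\]
We have $R_l\lambda_l\le1$ and $R_l^2\lambda_l\beta_l\le1$. Hence $\eta\le1/256$ and $\eta\beta_l\le\lambda_l/256$.

If all $\chi_j>\frac12$, then $\kappa\ge(13(S-\eta)-4)/(13S)>\frac12$, which is excluded. Let $i$ be the first index with $\chi_i\le\frac12$. Then $P_i\ge1-\eta$ and $z_i<\frac12$.

\emph{Case 1: $\kappa_i\ge\frac12$.} By \eqref{eq:block}, $\res f\ge(1-\eta)/(4R_l)>\lambda_l/8$.

\emph{Case 2: $\kappa_i<\frac12$.} We have $\nabla_xf=\sum_jP_jc_j\nabla\kappa_j$, where $c_j=1+\chi'(\kappa_j)(2+z_j)\in[1,20]$ because $|z_j|\le1$. Distance to a cone is positively homogeneous. The induction hypothesis and (i) therefore give
\[
\res f\ge(1-\eta)\lambda_l-80\eta\beta_l\ge\tfrac{175}{256}\lambda_l .
\]
Both cases contradict $\res f<\lambda_l/8$.
\end{proof}

\subsection{The Cost of Finding One Key}

The next proof uses a mixture of likelihood ratios, as in \citet{abbasi}.

\begin{lemma}\label{lem:key}
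Let $u$ be centered Gaussian with covariance $I_k/k$, and let $s>0$. A deterministic procedure adaptively chooses $p_1,\dots,p_n$ of norm at most $2$. It observes either
\begin{enumerate}
\item[(a)] $\langle p_t,u\rangle+s\zeta_t$, with independent standard Gaussian variables $\zeta_t$; or
\item[(b)] $\langle p_t,u+s\xi^{(j_t)}\rangle$, with independent standard Gaussian vectors $\xi^{(j)}$ and adaptively chosen indices $j_t$.
\end{enumerate}
It then outputs $p$ with $\|p\|\le2$. If $n\le k^2s^2/4096$, then $\Pr(\langle u,p\rangle>\frac14)\le2e^{-k/2048}$.
\end{lemma}

\begin{proof}
We first reduce (b) to (a). Replace $p_t$ by its normalized component orthogonal to the earlier vectors used with the index $j_t$. If that component vanishes, measure the zero vector with fresh noise. The original observations are known linear combinations of the new ones. Given $u$ and the past, the part of $\xi^{(j_t)}$ orthogonal to the earlier vectors is still standard Gaussian on that subspace. The new observations are therefore of type (a).

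In case (a), call the observations $o_t$, and put $V=s^{-2}\sum_tp_tp_t^\top$ and $b=s^{-2}\sum_to_tp_t$. Then $\tr V\le4n/s^2\le k^2/1024$. The likelihood of the observations relative to $u=0$ is $\exp(\langle b,u\rangle-\frac12u^\top Vu)$. Integrating it against the centered Gaussian prior with covariance $I/a$ gives the density
\[
Z_a=\det(I+V/a)^{-1/2}\exp\big(\tfrac12b^\top(V+aI)^{-1}b\big).
\]
The true density is $Z_k$, so $\E[Z_{k/2}/Z_k]=1$. The posterior of $u$ is Gaussian with mean $\bar u=(V+kI)^{-1}b$ and covariance $(V+kI)^{-1}\preceq I/k$. Checking each eigenvalue of $V$ shows that
\[
(V+\tfrac k2I)^{-1}-(V+kI)^{-1}\succeq\tfrac k2(V+kI)^{-2},\qquad\frac{\det(I+2V/k)}{\det(I+V/k)}\le e^{\tr V/k}.
\]
Hence $\E\exp(k\|\bar u\|^2/4)\le e^{k/2048}$. Markov's inequality gives $\Pr(\|\bar u\|>\frac1{16})\le e^{-k/2048}$.

Given the observations, $\langle u-\bar u,p\rangle$ is centered Gaussian with variance at most $4/k$. It exceeds $\frac18$ with probability at most $e^{-k/512}$. Outside these two events, $\langle u,p\rangle\le\frac14$.
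\end{proof}

\subsection{Scaling and Noise}

From now on, all constants, including those in $\asymp$, may depend on $\alpha,\theta,L,\Delta$. We take $\epsilon$ sufficiently small. Let $\nu=\lceil2/\alpha\rceil$, let $\kappa$ be a score of level $\nu$, and set
\[
\X=\rho\mathcal Z_\nu,\qquad h_0(x)=-\frac\Delta8\kappa(x/\rho),\qquad h_j(x;\xi)=0\quad(j\in\I).
\]
The initial gap is at most $\Delta$ because $|\kappa|\le4$. By Lemma~\ref{lem:score}(i), there is a constant $C_*$ such that $\nabla h_0$ is bounded by $L/2$ and is $L/2$-Lipschitz whenever $\rho\ge C_*S^{-\nu/2}$.

We use either the \emph{fine} scale $\rho=C_*S^{-\nu/2}$ or the \emph{coarse} scale $\rho=1$. In both cases, let $S$ be the largest multiple of $4$ such that
\begin{equation}\label{eq:S}
\frac{\Delta\lambda_\nu}{8\rho}\ge4\sqrt\epsilon .
\end{equation}
Then $S^\nu\asymp1/(\rho\sqrt\epsilon)$ and $C_*S^{-\nu/2}\le1$. At the fine scale, $\rho\asymp\sqrt\epsilon$. In both cases $S\le C\epsilon^{-1/\nu}\le C\sqrt{d_x}$. Choose
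\[
m=\lfloor d_x/(2\nu S)\rfloor\ge c\sqrt{d_x},\qquad k=d_x-\nu Sm\ge d_x/2,
\]
so that $\X\subset\R^{d_x}$.

For $x\in\X$ and any $y$, we claim that
\begin{equation}\label{eq:fail}
\kappa(x/\rho)\le\tfrac14\quad\Longrightarrow\quad\|\g_x(x,y)\|\ge2\sqrt\epsilon .
\end{equation}
Suppose not, and let $x^+=\mathcal P_\X[x-\gamma_0\nabla h_0(x)]$. The projection gives
\[
\dist\big(0,\nabla h_0(x^+)+\mathcal N_\X(x^+)\big)\le(1+\gamma_0L)\|\g_x\|<4\sqrt\epsilon .
\]
Also $|h_0(x^+)-h_0(x)|\le2\sqrt\epsilon\le\Delta/32$, so $\kappa(x^+/\rho)\le\frac12$. This contradicts Lemma~\ref{lem:score}(ii) and \eqref{eq:S}.

A stream $\xi$ assigns an independent standard Gaussian vector to every leaf. Put $a=\Delta/(8\rho(13S)^\nu)\asymp\sqrt\epsilon$. For a noise level $s>0$, the simulator returns
\begin{equation}\label{eq:sim}
h_0(x;\xi)=-a\rho\big[(13S)^\nu\kappa(x/\rho)+s\,\Xi(x/\rho;\xi)\big],
\end{equation}
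whose mean is $h_0(x)$. We use three versions of it. The first and third are needed only when $\sigma>0$.

\emph{Order $\theta$.} Let $A=H$, so that the objective coordinate of $N$ is $-a\rho s\,\Xi(x/\rho;\xi)$. Any finite difference of $N$ is linear in the standard Gaussian vector $\xi$. Its root mean square therefore equals its maximum over $\|\xi\|=1$. By Lemma~\ref{lem:score}(i),
\begin{align*}
\rms\big(\|\partial_{r,z}N(x;\xi)\|\big)&\le Cas\min\{1,\rho/r\},\\
\rms\big(\|\partial_{r,z}N(x;\xi)-\partial_{r,z}N(x';\xi)\|\big)&\le Cas\min\{1,\|x-x'\|/\rho\}.
\end{align*}
Choose $s$ so that $Cas=\sigma\rho^{\theta-1}$. Assumption~\ref{as:order} follows from $\rho\le1$ and $\min\{1,t\}\le t^{|\theta-1|}$.

\emph{Smooth paths.} Take $\rho=1$ and $s=c/(a\sqrt k)$. Replace by zero every noise vector of norm greater than $2\sqrt k$. By symmetry, the noise remains centered. If $c$ is small, Lemma~\ref{lem:score}(i) shows that every path has an $L$-Lipschitz gradient bounded by $L$. Our assumptions then hold with $N=0$. Those of \citet{jin} hold with all their constants equal to $L$.

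\emph{Independent noise.} Use the fine scale and $s=\sigma/(a\rho)$. In \eqref{eq:sim}, replace $\Xi$ by a fresh standard Gaussian variable $\zeta$ at every run.

\subsection{The Keys Are Found in Sequence}

Put $n_0=\lfloor k^2s^2/4096\rfloor+1$ and $n=(S/4)^\nu n_0$. We show that every algorithm with fewer than $n$ runs fails. Pad it to $n-1$ runs, and regard its output as query number $n$. Number the streams in order of first use, so that only the first $n$ matter. We describe queries in the coordinates $x/\rho$.

Draw all passwords uniformly and all keys from the Gaussian law of Lemma~\ref{lem:key}, independently. Call the instance \emph{valid} if all keys have norm in $[\frac34,2]$.

List from left to right the $(S/4)^\nu$ leaves that are reached through child indices at most $S/4$. Assign to each of them a \emph{phase} of $n_0$ consecutive queries. Fix a phase and consider the path from the root to its leaf.
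\begin{itemize}
\item The \emph{past} consists of all passwords, keys and noise vectors, in all streams, on the edges and subtrees that branch off to the left of the path.
\item If the path leaves a node through child $i$, the passwords $b_j$ with $j\ge i$ at that node are \emph{unseen}.
\item A query is \emph{good} if $z_j\le\frac14$ for all unseen passwords and $\langle u,\varsigma(p)\rangle\le\frac14$ for the key $u$ of the leaf.
\end{itemize}

Consider a good query on a valid instance, and move up the path. Suppose that the path child $i$ of a node has $\kappa_i\le\frac14$. Then $g_i=\kappa_i$. Since $\chi_j=0$ for $j\ge i$, \eqref{eq:rec} becomes
\[
13S\kappa=13\sum_{j<i}\chi_j+\sum_{j<i}P_jg_j+\Big(\prod_{j<i}\chi_j\Big)\kappa_i,\qquad
\Xi=\sum_{j<i}P_j\Xi_j+\Big(\prod_{j<i}\chi_j\Big)\Xi_i .
\]
In particular, $13S\kappa\le13(i-1)+8\le13S/4$, so the node also has score at most $\frac14$. By induction the root has score at most $\frac14$, and at the root
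\begin{equation}\label{eq:ideal}
(13S)^\nu\kappa+s\,\Xi=U+\Pi\,\langle u+s\xi_*,\varsigma(p)\rangle .
\end{equation}
Here $\xi_*$ is the noise vector of the leaf in the chosen stream. The numbers $U$ and $\Pi\in[0,1]$ depend only on the query, the stream index and the past. With independent noise, the right side is instead $U+\langle u,\Pi\varsigma(p)\rangle+s\zeta$, and we include the noise of earlier phases in the past.

Define an \emph{ideal} simulator that answers every query with $-a\rho$ times this right side, using untruncated noise vectors. It does so whether or not the query is good or the instance is valid. Run the algorithm against it.

The past of a phase contains all data used in earlier phases. Condition on this past and on the algorithm's internal randomness. The answers in the phase are then functions of observations of the kind in Lemma~\ref{lem:key}, and each query is preceded by at most $n_0-1$ of them. So each query violates the key condition with probability at most $2e^{-k/2048}$. The queries in the phase are also independent of its at most $\nu S$ unseen passwords. By Hoeffding's inequality and $\|\varsigma\|\le2$, each password condition fails with probability at most $e^{-m/128}$.

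By Gaussian concentration, a key has norm outside $[\frac34,2]$ with probability at most $2e^{-ck}$. A noise vector has norm greater than $2\sqrt k$ with probability at most $e^{-k/2}$. Let $\mathcal E$ be the event that the instance is valid, no noise vector in the first $n$ streams has norm greater than $2\sqrt k$, and all queries in the ideal run are good. Then
\[
\Pr(\mathcal E^c)\le n\big(2e^{-k/2048}+\nu Se^{-m/128}\big)+2S^\nu e^{-ck}+nS^\nu e^{-k/2}.
\]
Since $\epsilon^{-1}\le d_x^{1/\alpha}$ and $\sigma\le d_x$, both $n$ and $S^\nu$ are bounded by a fixed polynomial in $d_x$. Since $k,m\ge c\sqrt{d_x}$ and $d_x\ge\epsilon^{-\alpha}$, we have $\Pr(\mathcal E)\ge\frac12$ for $\epsilon\le\epsilon_0$.

On $\mathcal E$, equation \eqref{eq:ideal} and induction on the queries show that the real run coincides with the ideal one. Its output is a good query, so it has score at most $\frac14$. By \eqref{eq:fail}, $\|\g\|^2\ge4\epsilon$ at the output. Averaging over the instance shows that some valid instance has $\E\|\g\|^2\ge2\epsilon$.

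A successful algorithm therefore needs a budget of at least
\[
n\ge\Big(\frac S4\Big)^\nu\frac{k^2s^2}{4096}\asymp\frac{d_x^2s^2}{\rho\sqrt\epsilon}.
\]
For smooth paths this is of order $d_x\epsilon^{-3/2}$. For independent noise it is of order $d_x^2\sigma^2\epsilon^{-3}$. For order $\theta$ it is of order $d_x^2\sigma^2\epsilon^{-3/2}\rho^{2\theta-3}$. In the last case, use the fine scale if $\theta\le3/2$ and the coarse scale otherwise, which gives $d_x^2\sigma^2\epsilon^{-\max\{3-\theta,3/2\}}$. The larger of the bounds for smooth paths and for order $\theta$ is at least half their sum. This proves Theorem~\ref{thm:lower}. \qed

\end{document}
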